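\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}

\title{The storage capacity of the Ising perceptron:\\
heavy-tailed, sparse and log-concave patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At zero margin, the Ising perceptron with $N$ weights stores
$M_N=\alpha_\star N+o(N)$ random patterns with i.i.d.\ centered subgaussian
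entries, where $\alpha_\star\approx0.833$ is the Krauth--M\'ezard constant.
This is the combined result of Ding--Sun, Huang, Nakajima--Sun and a
computer-assisted verification by Shmalo.

Taking the case of $\pm1$ entries as input, we prove the same limit for three
further classes of patterns. The first is i.i.d.\ entries with any centered
law in the domain of attraction of the normal law. In particular finite
nonzero variance suffices, and we show that no weaker moment condition does.
The second is sparse symmetric $\{0,\pm1\}$ patterns with $d\ge1$ nonzero
entries on average. Here the limit is $\alpha_\star$ if and only if
$d-\frac12\log N-\log\log N\to+\infty$, and we find the random limit of
$M_N/N$ in the critical window. The third is unconditional isotropic
log-concave patterns, whose entries may be dependent. The lower bound
$\alpha_\star$ holds for every isotropic log-concave law, so the Gaussian law
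has asymptotically the smallest capacity in that class.
\end{abstract}

\section{Introduction}

Let $g$ be a random vector in $\R^N$, whose law may depend on $N$, and let the
patterns $g^1,g^2,\ldots$ be independent copies of $g$. Write
$\Sigma_N=\{-1,+1\}^N$. The number of patterns stored by the Ising perceptron
at zero margin is
\[
 M_N=\sup\bigl\{M:\text{ some }x\in\Sigma_N\text{ has }
 \langle g^a,x\rangle\ge0\text{ for every }a\le M\bigr\}.
\]
A replica calculation of Krauth and M\'ezard \cite{KM} gave the value
$\alpha_\star\approx0.8330786$ for the limit of the capacity $M_N/N$ when $g$
is uniform on $\Sigma_N$.

For Gaussian patterns, Ding and Sun \cite{DS} obtained the lower bound and
Huang \cite{Huang} the upper bound, each under a numerical hypothesis. Shmalo
\cite{Shmalo} verified the two hypotheses by interval arithmetic. With the
sharp-threshold and universality theorems of Nakajima and Sun \cite{NS}, which
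follow work of Talagrand \cite{Tal99,Tal11} and Xu \cite{Xu}, this gives
$M_N/N\to\alpha_\star$ in probability for i.i.d.\ standardized subgaussian
entries \cite[Theorem~1.1]{Shmalo}. To our knowledge this is still the widest
class for which the capacity is known. Recent results under weak moment
assumptions concern other questions: freezing of typical solutions under
finite variance \cite{GL}, and online discrepancy under a finite fourth moment
\cite{JL}. The free-energy formula of \cite{OAI} is for Gaussian patterns at
positive temperature, and a sparse model is treated at high temperature in
\cite{MRT}.

We replace subgaussianity by the hypothesis of the central limit theorem,
determine how sparse the patterns can be, and allow dependence between the
entries of a pattern. Call $g$ \emph{$d$-sparse}, where $1\le d=d(N)\le N$, if
its entries are independent, equal to each of $+1,-1$ with probability $d/2N$,
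and zero otherwise. In that case put
\[
 \theta_N=d-\tfrac12\log N-\log\log N .
\]
A vector is \emph{isotropic} if it is centered with identity covariance, and
\emph{unconditional} if its law is invariant under sign changes of the
coordinates.

\begin{theorem}\label{thm:main}
In each of the following cases, $M_N/N\to\alpha_\star$ in probability.
\begin{enumerate}
\item[(a)] The entries of $g$ are independent copies of a fixed centered
random variable $\xi\not\equiv0$ in the domain of attraction of the normal
law; that is, $\E[\xi^2;|\xi|\le t]$ is slowly varying as $t\to\infty$. This
includes every centered $\xi$ with $0<\E\xi^2<\infty$.
\item[(b)] The vector $g$ is $d$-sparse and $\theta_N\to+\infty$.
\item[(c)] The vector $g$ is isotropic, log-concave and unconditional.
\end{enumerate}
Moreover, if $g$ is any isotropic log-concave vector, then
$\PP(M_N\ge\alpha N)\to1$ for every $\alpha<\alpha_\star$.
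\end{theorem}

Since rescaling $g$ does not change $M_N$, case~(c) covers the uniform law on
every $\ell_p$ ball, $1\le p\le\infty$. The next theorem shows that the second
moment in (a) and the condition in (b) are optimal.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Let $\phi:[0,\infty)\to[0,\infty)$ satisfy $\phi(t)=o(t^2)$ as
$t\to\infty$. There is a symmetric $\xi\not\equiv0$ with
$\E\phi(|\xi|)<\infty$ such that, for i.i.d.\ entries distributed as $\xi$,
$M_N/N\to0$ in probability along a subsequence.
\item[(b)] If $g$ is $d$-sparse and $\theta_N\to\theta\in[-\infty,+\infty]$,
then
\[
 M_N/N\longrightarrow\min\bigl\{\alpha_\star,\;4e^{\theta}\sqrt{\mathcal E}\bigr\}
 \quad\text{in distribution},
\]
where $\mathcal E$ is exponential with mean one. In particular the condition
in Theorem~\ref{thm:main}(b) is necessary.
\end{enumerate}
\end{theorem}

\begin{remark}[Status]
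Every statement involving $\alpha_\star$ uses the $\pm1$ case of
\cite[Theorem~1.1]{Shmalo}, a computer-assisted result from a preprint whose
computations we have not repeated. The arguments below use no numerics. We do
not prove the upper bound for arbitrary isotropic log-concave laws, nor that
the limit $\alpha_\star$ fails for every law outside the domain of attraction.
\end{remark}

The proofs exchange the patterns one at a time. When a violated constraint has
a bounded penalty, such an exchange needs only a central limit theorem for
finitely many projections, as in Montanari and Saeed \cite{MS}. But bounded
penalties cannot detect $o(N)$ violated constraints, and in
Theorem~\ref{thm:sharp}(b) two constraints are enough to destroy all
solutions. We show that hard constraints can be reached whenever the entropy
removed by one constraint is uniformly integrable (\S\ref{sec:transfer}), and
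we bound that entropy in \S\ref{sec:cost}. The comparison allows the cube to
be replaced by any subset of density $e^{-o(N)}$. Each class then presents its
own obstruction.

First, when the variance is infinite, the largest entries of a pattern can be
too costly on average. We give each weight the sign of the largest entry in
its column, whenever that entry is large. This fixes $o(N)$ weights. Only the
remaining entries can then do harm, and their tail exponent is twice as large
(\S\ref{sec:heavy}).

Second, for a sparse pattern our bound on the chance of removing all solutions
is $e^{-cd}$ with a small $c$, which cannot be summed over the patterns when
$d\approx\frac12\log N$. We therefore satisfy all but $N/d^{30}$ constraints
and repair the rest locally. The only obstacle to the repair turns out to be a
pair of patterns $e_i,-e_i$ (\S\ref{sec:sparse}).

Third, a log-concave vector can have non-Gaussian projections, and the Gibbs
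measure might favor them. We construct a subset of the cube on which all
finite families of projections are asymptotically Gaussian. An approximate
solution in this subset is then made exact with a small reserve of columns
(\S\ref{sec:lc}). The theorems are deduced in \S\ref{sec:assembly}.

\section{The statements being used}\label{sec:statements}

Besides the inequalities of Chernoff, McDiarmid, Efron--Stein and Freedman,
and the usual norm bound for matrices with bounded i.i.d.\ centered entries,
we use the following results. The constants in (L1)--(L4) are universal.

\begin{enumerate}
\item[(KM)] If $g$ is uniform on $\Sigma_N$, then
$M_N/N\to\alpha_\star\in(0,1)$ in probability \cite[Theorem~1.1]{Shmalo}.

\item[(DA)] Let $\xi$ be as in Theorem~\ref{thm:main}(a) and
$\ell(t)=\E[\xi^2;|\xi|\le t]$. Then
$t^2\,\PP(|\xi|>t)\le t\,\E[|\xi|;|\xi|>t]=o(\ell(t))$. There are
$b_N\to\infty$ with $N\ell(b_N)/b_N^2\to1$, and the sum of $N$ independent
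copies of $\xi/b_N$ converges in law to a standard Gaussian
\cite[\S XVII.5]{Feller}. For some $t_0$, Potter's bound
$\ell(ut)\le2u^{1/5}\ell(t)$ holds for $u\ge1$, $t\ge t_0$
\cite[Theorem~1.5.6]{BGT}.

\item[(L1)] Marginals and independent sums of log-concave vectors are
log-concave. An isotropic log-concave real variable has $p$th moment at most
$C_p$ \cite{BGVV}.

\item[(L2)] An isotropic log-concave $g\in\R^N$, $N\ge2$, satisfies
$\Var f(g)\le C\log N\cdot\E\|\nabla f(g)\|_2^2$ for smooth $f$ \cite{Kl23}.

\item[(L3)] An isotropic log-concave density on $\R^r$ is bounded by $C^r$.
This is the slicing theorem \cite{KL}, in its form for measures \cite{BGVV}.

\item[(L4)] If $r\le N\le e^{\sqrt r}$, an $N\times r$ matrix with i.i.d.\
isotropic log-concave rows has operator norm at most $C\sqrt N$ with
probability at least $1-e^{-c\sqrt r}$ \cite{ALPT}.

\item[(LM)] Let $v_1,\ldots,v_m\in\R^k\setminus\{0\}$ and $\Delta>0$ satisfy
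$\sum_j\exp(-\Delta^2/(16\|v_j\|_2^2))\le k/16$. For each $z\in[-1,1]^k$ there
is $z'\in[-1,1]^k$ with at least $k/2$ coordinates in $\{\pm1\}$ and
$|\langle v_j,z'-z\rangle|\le\Delta$ for all $j$. This is the partial coloring
lemma of \cite{LM}, with its accuracy parameter sent to zero.
\end{enumerate}

A \emph{field} $h$ is a random function on $\Sigma_N$, one for each $N$, and
$h_1,h_2,\ldots$ denote independent copies of it. The \emph{Bernoulli field}
is $h^\circ(x)=\langle g,x\rangle/\sqrt N$ with $g$ uniform on $\Sigma_N$.
Sets $\Omega_N\subset\Sigma_N$ are \emph{thick} if $|\Omega_N|=2^Ne^{-o(N)}$.
We write $\mu(f)=\int f\dd\mu$, and $\cP_\delta(\Omega_N)$ for the probability
measures on $\Omega_N$ whose atoms are all at most $e^{-\delta N}$. ``With
high probability'' means with probability tending to one.

A field is \emph{normal on $\Omega_N$} if, for all $k\ge1$ and $t\in\R^k$,
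\[
 \sup_{x^1,\ldots,x^k\in\Omega_N}
 \Bigl|\E\exp\Bigl(\mathrm i\sum_lt_lh(x^l)\Bigr)
 -\exp\Bigl(-\frac1{2N}\Bigl\|\sum_lt_lx^l\Bigr\|_2^2\Bigr)\Bigr|\to0 .
\]
Equivalently, whenever the overlaps $\langle x^l,x^{l'}\rangle/N$ of $k$
points of $\Omega_N$ converge along a subsequence, $(h(x^l))_{l\le k}$
converges along it to the centered Gaussian vector with that covariance.

Suppose $h(x)=\sum_iX_ix_i$, where the $X_i$ are i.i.d.\ with characteristic
function $\psi_N$, and $\sum_iX_i$ converges in law to a standard Gaussian.
Then $N\log\psi_N(u)\to-u^2/2$ locally uniformly. The coordinates of
$\sum_lt_lx^l$ are bounded by $\|t\|_1$, so $h$ is normal on $\Sigma_N$. This
applies to $h^\circ$, to $\langle g,x\rangle/b_N$ in
Theorem~\ref{thm:main}(a), and to $\langle g,x\rangle/\sqrt d$ for $d$-sparse
$g$ with $d\to\infty$.

\section{The transfer principle}\label{sec:transfer}

The three lemmas of this section also hold along any subsequence of values of
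$N$, with the same proofs. The first is the polynomial approximation argument
of \cite{MS}.

\begin{lemma}[Bounded comparison]\label{lem:one}
Let $h,\tilde h$ be normal on $\Omega_N$, let $\chi:\R\to[0,1]$ be continuous,
and fix $A>0$. Then
\[
 \E f\bigl(\mu(\chi(h))\bigr)-\E f\bigl(\mu(\chi(\tilde h))\bigr)\to0,
\]
uniformly over probability measures $\mu$ on $\Omega_N$ and $A$-Lipschitz
functions $f$ on $[0,1]$.
\end{lemma}
\begin{proof}
We have $\E\,\mu(\chi(h))^k=\int\E\prod_{l\le k}\chi(h(x^l))\dd\mu^{\otimes k}$.
By normality and compactness of the set of overlap matrices, the integrands
for $h$ and $\tilde h$ differ by $o(1)$ uniformly. This proves the claim for
each monomial. For general $f$ we may assume $f(0)=0$. Its Bernstein
polynomial of degree $k$ is within $A/\sqrt k$ of $f$ and has coefficients
bounded in terms of $A$ and $k$. Let $N\to\infty$ and then $k\to\infty$.
\end{proof}

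The property that we carry from one model to another is
\begin{equation}\label{eq:entropy}
 \liminf_{N\to\infty}\frac1N\,\E\log\sum_{x\in\Omega_N}
 e^{-L\,\#\{a\le M:\ \tilde h_a(x)<0\}}\ \ge\ 3\delta
 \qquad\text{for every }L>0 .
\end{equation}

\begin{lemma}[Entropy below a satisfiable density]\label{lem:entropy}
Let $0<\alpha<\alpha'<1$, $\delta=(\alpha'-\alpha)/10$ and $M\le\alpha N$. Let
$\tilde h$ be normal on $\Sigma_N$. Suppose that, with probability bounded
away from zero, some $x$ has $\tilde h_a(x)\ge0$ for all $a\le\alpha'N$. Then
\eqref{eq:entropy} holds for $\Omega_N=\Sigma_N$. If $\tilde h=h^\circ$, it
holds for all thick sets $\Omega_N$.
\end{lemma}
\begin{proof}
Let $S$ be the solution set of the first $\lfloor\alpha N\rfloor$ constraints.
For large $N$ we have $\PP(\tilde h(x)\ge0)\le2/3$ for all $x$. The
probability that $|S|\le e^{3\delta N}$ and some point of $S$ satisfies the
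remaining constraints is thus at most
$e^{3\delta N}(2/3)^{10\delta N-1}\to0$. So $|S|>e^{3\delta N}$ with
probability bounded away from zero.

If $\tilde h=h^\circ$, then $S$ has the law of $\sigma S$, where $\sigma$ is
an independent uniform change of signs. Put $\pi=2^{-N}|\Omega_N|$. Given
$S\ne\emptyset$, the ratio $|\sigma S\cap\Omega_N|/|S|$ lies in $[0,1]$ and
has mean $\pi$, so it is at least $\pi/2$ with probability at least $\pi/2$.

In both cases the logarithm in \eqref{eq:entropy} is at least
$3\delta N-o(N)$ with probability at least $e^{-o(N)}$. Changing one
$\tilde h_a$ changes it by at most $L$. By McDiarmid's inequality it exceeds
its mean by $tN$ with probability at most $e^{-2t^2N/L^2}$, and
\eqref{eq:entropy} follows.
\end{proof}

The next proof uses a truncated logarithm together with an estimate for one
added constraint, a scheme taken from \cite{Tal11,NS}. Note that integrability
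is required only of the model $h$, and that the conclusion gains a positive
margin.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\delta\in(0,1)$, and let $\omega:(0,\infty)\to[0,\infty]$ tend to zero at
infinity. There is $\kappa\in(0,1)$, depending only on $\delta$ and $\omega$,
with the following property. Let $M\le N$, let $h,\tilde h$ be normal on
$\Omega_N$, and assume \eqref{eq:entropy}. Let $U=U_N:\R\to[0,1]$ be
nondecreasing with $U(0)=1$. Let $y_1,\ldots,y_M\ge0$ be deterministic, with
all but $o(N)$ of them zero. Put
\[
 \omega_a(K)=\sup_{\mu\in\cP_\delta(\Omega_N)}
 \E\Bigl(\min\bigl\{N,-\log\mu(U(h-y_a-1))\bigr\}-K\Bigr)_+ ,
\]
and suppose that
\begin{equation}\label{eq:ui}
 \limsup_{N\to\infty}\frac1N\sum_{a\le M}\omega_a(K)\le\omega(K)
 \qquad\text{for every }K>0 .
\end{equation}
Then, with high probability,
\begin{equation}\label{eq:conclusion}
 \sum_{x\in\Omega_N}\prod_{a\le M}U\bigl(h_a(x)-y_a-\kappa\bigr)>e^{\delta N}.
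\end{equation}
\end{lemma}
\begin{proof}
For independent random weights $W_a:\Omega_N\to[0,1]$ define
\[
 F=\log\max\Bigl\{e^{\delta N},\ \sum_{x\in\Omega_N}\prod_{a\le M}W_a(x)\Bigr\}.
\]
Let $F_a$ be the same quantity with the $a$th factor omitted, and let
$D=F_a-\delta N\in[0,N]$. If $D=0$ then $F=F_a$. Otherwise the probability
measure $\mu$ proportional to $\prod_{a'\ne a}W_{a'}$ belongs to
$\cP_\delta(\Omega_N)$, and
\begin{equation}\label{eq:increment}
 F_a-F=\min\{D,-\log\mu(W_a)\}.
\end{equation}

Choose $K$ with $\omega(K)\le\delta/2$, and define $\kappa$ and $L$ by
$\kappa=e^{-L}=\delta e^{-K}/4$. Start from the weights
$\widetilde W_a=e^{-L\one\{\tilde h_a<0\}}$ and replace them one by one by
$W_a=U(h_a-y_a-\kappa)$, all copies being independent. At step $a$, condition
on the other weights; we may assume $D>0$. The function
$f(z)=\min\{D,K,-\log z\}$ is nonincreasing and $e^K$-Lipschitz on $[0,1]$.
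Since $\kappa<1$ and $D\le N$,
\[
 \E\min\{D,-\log\mu(W_a)\}\le\E f(\mu(W_a))+\omega_a(K).
\]
Hence every step lowers $\E F$ by at most $K+\omega_a(K)$.

When $y_a=0$ we can do better. Take a continuous $\chi:\R\to[0,1]$ that
vanishes on $(-\infty,\kappa]$ and equals one on $[2\kappa,\infty)$. Then
\[
 W_a\ge\chi(h_a),\qquad
 0\le\widetilde W_a-\chi(\tilde h_a)\le e^{-L}+\one\{0\le\tilde h_a\le2\kappa\}.
\]
By normality, $\PP(0\le\tilde h(x)\le2\kappa)\le\kappa$ on $\Omega_N$ for
large $N$. Lemma~\ref{lem:one} gives
\[
 \E f(\mu(W_a))\le\E f\bigl(\mu(\chi(\tilde h_a))\bigr)+o(1)
 \le\E\min\{D,-\log\mu(\widetilde W_a)\}+2\kappa e^K+o(1),
\]
uniformly in $\mu$ and $D$. Such a step therefore lowers $\E F$ by at most
$\omega_a(K)+\delta/2+o(1)$. Summing over $a$ and using \eqref{eq:entropy} and
\eqref{eq:ui}, we obtain $\liminf\E F/N\ge2\delta$ for the final weights.

For these weights and any $K'>0$, \eqref{eq:increment} and the Efron--Stein
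inequality give
\[
 \Var F\le\sum_a\E(F_a-F)^2\le\sum_a\bigl(2K'^2+2N\omega_a(K')\bigr).
\]
So $\limsup N^{-2}\Var F\le2\omega(K')$ for every $K'$, and $\Var F=o(N^2)$.
Thus $F>\delta N$ with high probability, which is \eqref{eq:conclusion}.
\end{proof}

\section{The cost of one constraint}\label{sec:cost}

Estimates on the mass retained by one random half-space appear in
\cite{Tal99,Tal11,Xu,NS} for Gaussian, Bernoulli and subgaussian entries. We
need a version whose constants do not depend on the law of the entries.

\begin{lemma}[Mass of a random half-space]\label{lem:mass}
For each $\delta\in(0,1)$ there is $c_0\in(0,1)$ such that the following
holds. Let $Y_1,\ldots,Y_N$ be i.i.d.\ and centered, with $|Y_i|\le1$ and
$V:=N\E Y_1^2\le c_0N$. For every $\mu\in\cP_\delta(\Sigma_N)$,
\[
 \PP\Bigl(\mu\{x:\langle Y,x\rangle\ge c_0V\}<e^{-6V}\Bigr)\le2e^{-c_0V}.
\]
\end{lemma}
\begin{proof}
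Put $c_1=\delta^2/(64e^4)$, $c_0=c_1^2$ and
$\Phi(y)=\log\mu(e^{\langle y,x\rangle})$. We first show that
$\E\Phi(Y)\ge4c_1V$. For $t\in[0,1]$, form $Y^t$ by keeping each coordinate of
$Y$ independently with probability $t$ and replacing it by zero otherwise. Let
$\nu$ be the probability measure proportional to
$e^{\langle Y^t,x\rangle}\mu$. Let $m_i$ be the mean of $x_i$ under the same
tilt with $Y^t_i$ replaced by zero; it is independent of $Y_i$. Then
\[
 \frac{\mathrm d}{\mathrm dt}\E\Phi(Y^t)=\sum_i\E u_i(Y_i),
 \qquad u_i(y)=\log(\cosh y+m_i\sinh y).
\]
On $[-1,1]$, $u_i''(y)=(1-m_i^2)/(\cosh y+m_i\sinh y)^2$ lies between
$e^{-2}(1-m_i^2)$ and $e^2(1-m_i^2)$. Also $u_i(0)=0$ and
$u_i''(Y_i^t)=\Var_\nu(x_i)$. Since $Y_i$ is centered, Taylor's formula gives
\begin{equation}\label{eq:derivative}
 \frac{\mathrm d}{\mathrm dt}\E\Phi(Y^t)\ge\frac{V}{2e^4N}\,\E\sum_i\Var_\nu(x_i).
\end{equation}
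We have $\E\|Y^t\|_1\le\sqrt{NV}\le\delta N/8$, so $\|Y^t\|_1\le\delta N/4$
with probability at least $1/2$. On this event the atoms of $\nu$ are at most
$e^{-\delta N/2}$, so its entropy is at least $\delta N/2$. A sign with
probabilities $p,1-p$ has entropy at most
$2\log(\sqrt p+\sqrt{1-p})\le2\sqrt{p(1-p)}$, and the last quantity is its
standard deviation. Subadditivity of entropy and Cauchy--Schwarz give
$\sum_i\Var_\nu(x_i)\ge\delta^2N/4$ on the event. Integrating
\eqref{eq:derivative} proves $\E\Phi(Y)\ge4c_1V$.

The function $\Phi$ is $1$-Lipschitz in each coordinate. So the Doob
martingale of $\Phi(Y)$ has increments bounded by $2$, with conditional
variances at most $V/N$. Freedman's inequality gives
$\PP(\Phi(Y)<2c_1V)\le e^{-c_0V}$. Next, $e^{2y}\le1+2y+5y^2$ on $[-1,1]$, so
$\E e^{\Phi(2Y)}\le e^{5V}$ and $\PP(\Phi(2Y)>6V)\le e^{-V}$. Outside these
two events, Cauchy--Schwarz yields
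\[
 e^{2c_0V}\le e^{\Phi(Y)}\le e^{c_0V}+e^{3V}\mu\{\langle Y,x\rangle\ge c_0V\}^{1/2}.
\]
If $e^{c_0V}\ge2$, the measure on the right is at least $e^{-6V}$. If
$e^{c_0V}<2$, the lemma is trivial.
\end{proof}

Let $g$ be $d$-sparse and $h(x)=\langle g,x\rangle/\sqrt d$; the case $d=N$ is
$h^\circ$. Given $w>0$, apply the lemma to $Y=\beta g/\sqrt d$ with
$V=\beta^2=c_0\min\{w,d\}/6$. The half-space is $\{h\ge c_0\beta\}$, and
$c_0\beta\ge2$ unless $\min\{w,d\}$ is bounded in terms of $\delta$. Hence,
with $c,C>0$ depending only on $\delta$,
\begin{equation}\label{eq:sparse-tail}
 \PP\bigl(\mu\{h\ge2\}<e^{-w}\bigr)\le Ce^{-c\min\{w,d\}}
 \qquad(w>0,\ \mu\in\cP_\delta(\Sigma_N)).
\end{equation}

\section{The large entries}\label{sec:heavy}

Let $\xi$ be as in Theorem~\ref{thm:main}(a), and write $b=b_N$ and $X=\xi/b$.
By (DA) there are $\eps_N\to0$ such that
\begin{equation}\label{eq:heavy}
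 N\,\PP(|X|>t)\le\eps_Nt^{-9/5}\qquad(t\ge1).
\end{equation}
Let $X'$ have the law of $X$ conditioned on $|X|\le1$, and let
$h'(x)=\sum_iX_i'x_i$ with independent copies $X'_i$. By \eqref{eq:heavy},
$h'$ is within $\eps_N$ of $\langle g,\cdot\rangle/b$ in total variation, so
it is normal on $\Sigma_N$.

\begin{lemma}[Truncated rows]\label{lem:truncated}
For $\delta\in(0,1)$ there are $c,C>0$, depending on $\delta$ and the law of
$\xi$, such that for large $N$, all $\mu\in\cP_\delta(\Sigma_N)$ and all
$1\le w\le N$,
\[
 \PP\bigl(\mu\{h'\ge cw^{2/5}\}<e^{-w}\bigr)\le C\exp(-cw^{2/5}).
\]
\end{lemma}
\begin{proof}
Let $\eps=c_0/32$, with $c_0$ from Lemma~\ref{lem:mass}. Choose $t_1\ge t_0$
so that $2t\,\E[|\xi|;|\xi|>t]\le\eps\ell(t)$ for $t\ge t_1$. Since $\ell$ is
nondecreasing and eventually positive, $b^2/N$ is bounded below for large $N$.
So there is $c_2\in(0,c_0/6)$ such that $b/\beta\ge t_1$ whenever
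$1\le\beta^2\le c_2N$. Fix such a $\beta$ and set $v=N\ell(b/\beta)/b^2$. By
Potter's bound, $\beta^{-1/5}/3\le v\le2$ for large $N$.

Put $T_i=X'_i\one\{|X_i'|\le1/\beta\}$ and $R=\sum_i|X_i'-T_i|$. Because
$\E X=0$ and $\PP(|X|\le1)\ge1/2$, both $N|\E T_1|$ and $\E R$ are at most
\[
 2N\,\E[|X|;|X|>1/\beta]\le\eps\beta v .
\]
Moreover $v\le N\E T_1^2\le2v$ and $N(\E T_1)^2\le\eps^2\beta^2v^2/N\le v/2$.
Thus $Y_i=\beta(T_i-\E T_i)/2$ satisfies the hypotheses of
Lemma~\ref{lem:mass}, with $\beta^2v/8\le V\le\beta^2$. The terms of $R$ are
independent and lie in $[0,1]$, so $\E e^R\le e^{(e-1)\E R}$ and
$\PP(R>3\eps\beta v)\le e^{-\eps\beta v}$.

If $R\le3\eps\beta v$ and $\langle Y,x\rangle\ge c_0V$, then
\[
 h'(x)\ge\frac2\beta\langle Y,x\rangle-N|\E T_1|-R\ge4\eps\beta v .
\]
Consequently
$\PP(\mu\{h'\ge4\eps\beta v\}<e^{-6\beta^2})\le3e^{-\eps\beta v}$. Now take
$\beta^2=c_2w$ and use $\beta v\ge\beta^{4/5}/3$. The range $w<1/c_2$ is
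covered by enlarging $C$.
\end{proof}

\begin{lemma}[Aligning the column maxima]\label{lem:align}
Let $M\le N$. The patterns can be coupled with independent copies
$h'_1,\ldots,h'_M$ of $h'$, and with a random pair $(\Omega,y)$ independent of
these copies, so that $\Omega\subset\Sigma_N$, $y_a\in\{0\}\cup[2,\infty)$,
\[
 \langle g^a,x\rangle/b\ge h'_a(x)-y_a\quad(x\in\Omega,\ a\le M),
 \qquad
 \E\Bigl[\log\frac{2^N}{|\Omega|}+\sum_{a\le M}y_a^3\Bigr]=o(N).
\]
\end{lemma}
\begin{proof}
Put $X_{ai}=g^a_i/b$ and $B_{ai}=X_{ai}\one\{|X_{ai}|>1\}$. Let
$X'_{ai}=X_{ai}$ if $B_{ai}=0$, and let $X'_{ai}$ be a fresh copy of $X'$
otherwise. The $X'_{ai}$ are then i.i.d.\ copies of $X'$, independent of the
matrix $B$. Use them to define the $h'_a$.

In each nonzero column $i$ of $B$, mark the first entry of largest modulus and
require $x_i$ to be its sign. These requirements define $\Omega$. By
\eqref{eq:heavy}, the expected number of them is at most $\eps_NN$. Let
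$Q_{ai}=0$ at marked entries and $Q_{ai}=|B_{ai}|$ elsewhere, and put
$y_a=2\sum_iQ_{ai}$. For $x\in\Omega$ we have
$(X_{ai}-X'_{ai})x_i\ge-2Q_{ai}$ at every entry, which gives the first claim.

If $Q_{ai}>t\ge0$, then $X_{ai}$ and some other entry of column $i$ both
exceed $\max\{t,1\}$ in modulus. So
\[
 \PP(Q_{ai}>t)\le\eps_N^2N^{-1}\max\{t,1\}^{-18/5},
\]
and $\sum_i\E Q_{ai}^k\le C\eps_N^2$ for $k=1,2,3$. For fixed $a$ the $Q_{ai}$
depend on different columns and are independent. Expanding the cube gives
$\E y_a^3\to0$ uniformly in $a$.
\end{proof}

\section{The short rows}\label{sec:sparse}

In this section $g$ is $d$-sparse. Let $\tau_N$ be the first $M$ for which
$g^1,\ldots,g^M$ include both $e_i$ and $-e_i$ for some coordinate vector
$e_i$, with $\tau_N=\infty$ if there is none. If $\tau_N\le M$, then $M_N<M$.

\begin{lemma}[The first opposite pair]\label{lem:tau}
If $\theta_N\to\theta\in[-\infty,+\infty]$, then
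$\PP(\tau_N>\alpha N)\to\exp(-\alpha^2e^{-2\theta}/16)$ for every $\alpha>0$.
\end{lemma}
\begin{proof}
Let $q=\PP(g=e_1)=\frac d{2N}(1-\frac dN)^{N-1}$. Take a Poisson number of
patterns, with mean $\alpha N$. The numbers of occurrences of the $2N$ vectors
$\pm e_i$ are independent Poisson variables with mean $\alpha Nq$. There is no
opposite pair among them with probability
\begin{equation}\label{eq:poisson}
 \bigl(1-(1-e^{-\alpha Nq})^2\bigr)^N .
\end{equation}
For finite $\theta$ we have $Nq\sim e^{-\theta}/(4\sqrt N)$, which gives the
stated limit. Since $q$ decreases in $d$ on $[1,N]$, the cases
$\theta=\pm\infty$ follow by comparison. The Poisson number is
$\alpha N+o(N)$ with high probability and the limit is continuous in
$\alpha>0$, so monotonicity in the number of patterns finishes the proof.
\end{proof}

The use of private variables and minimal unsatisfiable subsystems below is
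familiar from random satisfiability \cite{CS}.

\begin{lemma}[Local repair]\label{lem:local}
Let $d\ge\frac25\log N$ and $M\le N$. With high probability the following
implication holds. If $\tau_N>M$, and some $x\in\Sigma_N$ has
$\langle g^a,x\rangle\ge4$ for all but at most $N/d^{30}$ indices $a\le M$,
then $M_N\ge M$.
\end{lemma}
\begin{proof}
We may assume $d^{30}\le N$, since otherwise there are no exceptional indices.
Regard the patterns as rows, and let $d_a$ be the size of the support of row
$a$. By Chernoff's bound, with high probability $d_a\le10d$ for all $a$. For a
set $B$ of rows let $\Gamma(B)$ be the union of their supports, and put
$\ex(B)=\sum_{a\in B}d_a-|\Gamma(B)|\ge0$. Two rows are adjacent if their
supports meet. We claim that, with high probability:
\begin{enumerate}
\item[(i)] $\ex(B)<1.1|B|$ whenever $1\le|B|\le2N/d^{30}$;
\item[(ii)] no connected set $B$ with $|B|\ge3$ has $\sum_{a\in B}d_a\le5|B|$;
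\item[(iii)] no two rows with support size at least $3$ are opposite.
\end{enumerate}

For (i), condition on the $d_a\le10d$ and reveal the supports of $k$ given
rows one position at a time. There are at most $10dk$ positions, and each
repeats an earlier column with conditional probability at most $20dk/N$. With
$t=\lceil1.1k\rceil$, the probability of $t$ or more repetitions is at most
$(10edk/t)^t(20dk/N)^t\le(600d^2k/N)^{1.1k}$. There are at most $(eN/k)^k$
sets of $k$ rows, so (i) fails with probability at most
\[
 \sum_{1\le k\le2N/d^{30}}\bigl(Cd^{2.2}(k/N)^{0.1}\bigr)^k
 \le\sum_{k\ge1}(2Cd^{-0.8})^k\to0 .
\]

For (ii), a connected set of $k$ rows with $t\le5k$ nonzero entries in $r$
columns has $r\le t-k+1$. The expected number of such sets is at most
\[
 \binom Nk\binom Nr\binom{kr}t\Bigl(\frac dN\Bigr)^t\Bigl(1-\frac dN\Bigr)^{kN-t}
 \le\Bigl(\frac Nk\Bigr)^{k+r-t}(Cd^5e^{-d})^k\le N(Cd^5e^{-d})^k .
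\]
Here we used $\binom Nr\le e^{r+k}(N/k)^r$ and $\binom{kr}t\le(ek)^t$. There
are at most $25k^2$ pairs $(r,t)$, and $Cd^5e^{-d}\le N^{-0.39}$ for large
$N$. The sum over $k\ge3$ therefore tends to zero. For (iii), a row equals a
given vector of support size $j\in[3,10d]$ with probability at most
$\binom Nj^{-1}=O(N^{-3})$, and there are fewer than $N^2$ pairs of rows.

Now assume (i)--(iii) and the hypotheses of the implication. Let $B_0$ be the
set of exceptional indices, which we may take to be nonempty. Starting from
$B=B_0$, add a row to $B$ as long as some row outside $B$ has at least three
nonzero entries in $\Gamma(B)$. Each addition raises $\ex(B)$ by at least $3$,
so by (i) the process stops with $|B|<2|B_0|$. Changing $x$ on $\Gamma(B)$
changes $\langle g^a,x\rangle$ by at most $4$ for $a\notin B$, and those
constraints stay satisfied. It remains to show that the constraints in $B$
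have a common solution.

If they do not, take a minimal unsatisfiable $B'\subset B$. It is connected
and has at least two rows. Each row of $B'$ shares more than half of its
support with other rows of $B'$. Indeed, otherwise we could solve the other
rows and then satisfy this one by matching its signs on its unshared columns.
A column used by $j\ge2$ rows contributes $j-1\ge j/2$ to $\ex(B')$. Hence
$\sum_{a\in B'}d_a\le4\ex(B')<5|B'|$, and (ii) forces $|B'|=2$.

Call the two rows $u$ and $u'$. For every $z\in\Sigma_N$, each of them is
satisfied by $z$ or by $-z$, and no point satisfies both. So
$\langle u,z\rangle$ and $\langle u',z\rangle$ are always nonzero and of
opposite signs. In particular the supports have odd size. For such a row, the
average of $z_i\operatorname{sgn}\langle u,z\rangle$ over the cube has the
sign of $u_i$, and is zero when $u_i=0$. Therefore $u'=-u$. By (iii) the pair
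is $\{e_i,-e_i\}$, contradicting $\tau_N>M$.
\end{proof}

\section{The normal set and the reserved columns}\label{sec:lc}

Klartag's central limit theorem \cite{Kl07} describes most projections of a
log-concave vector. We need a statement about every tuple of points in one
large set. The proof uses cumulants and Appell tensors, which are also central
to the recent work on the Kannan--Lov\'asz--Simonovits conjecture
\cite{BK,BKL}. The cumulant estimates we need are crude, and we derive them
from (L2).

\begin{lemma}[The normal set]\label{lem:normal}
Let $g\in\R^N$ be isotropic and log-concave. The field
$\langle g,x\rangle/\sqrt N$ is normal on some deterministic sets $\Omega_N$
with $|\Omega_N|=(1-o(1))2^N$. If $g$ is unconditional, it is normal on
$\Sigma_N$.
\end{lemma}
\begin{proof}
Let $P=C\log N\ge1$ be the constant in (L2), and write $\|\cdot\|_2$ for the
Euclidean norm of a tensor. For $u$ near zero let
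$\Lambda(u)=\log\E e^{\langle u,g\rangle}$. Define
\[
 \mathcal K_m=\nabla^m\Lambda(0),\qquad
 \mathcal A_k(z)=\nabla_u^k\,e^{\langle u,z\rangle-\Lambda(u)}\big|_{u=0}.
\]
Then $\mathcal A_0=1$ and $\E\mathcal A_k(g)=0$ for $k\ge1$. For a symmetric
$k$-tensor $B$, we have
$\partial_i\langle\mathcal A_k(z),B\rangle
=k\langle\mathcal A_{k-1}(z),B(e_i,\cdot)\rangle$. Induction with (L2) gives
\begin{equation}\label{eq:appell}
 \E\langle\mathcal A_k(g),B\rangle^2\le(k!)^2P^k\|B\|_2^2 ,
\end{equation}
and symmetrization extends this to all $B$.

Differentiating $\nabla\Lambda=\E[g\,e^{\langle u,g\rangle-\Lambda}]$ gives
$\mathcal K_{k+1}=\E[g\otimes\mathcal A_k(g)]$. By isotropy and
\eqref{eq:appell}, $\mathcal K_{k+1}$ has operator norm at most $k!P^{k/2}$ as
an $N\times N^k$ matrix. Next, differentiate
$\nabla^2\Lambda=\E[g\otimes g\,e^{\langle u,g\rangle-\Lambda}]
-\nabla\Lambda\otimes\nabla\Lambda$ a total of $k\ge1$ times. As an
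$N^2\times N^k$ matrix, $\mathcal K_{k+2}$ equals
$\E[g\otimes g\otimes\mathcal A_k(g)]$ minus $2^k$ terms. Up to a permutation
of columns, each of these terms is a Kronecker product of two matrices just
bounded, so has norm at most $k!P^{k/2}$. The first term has norm at most
$2k!P^{(k+1)/2}$, because $\mathcal A_k(g)$ is centered and
$\Var\langle g,Qg\rangle\le4P\|Q\|_2^2$ by (L2).

Fix $m\ge3$. Let $F_1$ and $F_2$ be $\mathcal K_m$ arranged as an
$N\times N^{m-1}$ and an $N^2\times N^{m-2}$ matrix. Both have operator norm
at most $\sigma=C_mP^{m/2}$, and consequently
$\|\mathcal K_m\|_2^2\le N\sigma^2$. Let $T_i$ be $\mathcal K_m(e_i,\cdot)$
arranged as an $N\times N^{m-2}$ matrix, and put
$T^{(m)}(x)=N^{-1/2}\sum_ix_iT_i$. Then $\sum_iT_iT_i^\top=F_1F_1^\top$ and
$\sum_iT_i^\top T_i=F_2^\top F_2$. For $x$ uniform on $\Sigma_N$, expand the
fourth moment into its three pairings, and bound the crossing one by
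$\tr(T_iT_j^\top T_iT_j^\top)\le\|T_iT_j^\top\|_2^2$. This gives
\[
 \E_x\|T^{(m)}(x)\|_{\rm op}^4
 \le\E_x\tr\bigl[(T^{(m)}(x)T^{(m)}(x)^\top)^2\bigr]
 \le\frac{\|F_1F_1^\top\|_2^2+2\|F_2^\top F_2\|_2^2}{N^2}
 \le\frac{3\sigma^4}N .
\]
By Markov's inequality, if $m_N\to\infty$ slowly enough, the set
\[
 \Omega_N=\{x:\|T^{(m)}(x)\|_{\rm op}\le N^{-1/8}\text{ for }3\le m\le m_N\}
\]
has density $1-o(1)$.

The field is centered with covariance $\langle x,x'\rangle/N$. Its joint
cumulant at $x^1,\ldots,x^m\in\Omega_N$ is
$N^{-m/2}\mathcal K_m(x^1,\ldots,x^m)$, whose modulus is at most
$\|T^{(m)}(x^1)\|_{\rm op}$. This tends to zero uniformly for each $m\ge3$, so
the method of moments proves normality. If $g$ is unconditional,
$\mathcal K_m$ is invariant under a simultaneous change of signs in all its
arguments. Then $\|T^{(m)}(x)\|_{\rm op}$ does not depend on $x$, and
$\Omega_N=\Sigma_N$ for large $N$.
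\end{proof}

Correcting deficient constraints with unused columns goes back to Kim and
Roche \cite{KR}. Li, Schramm and Zhou \cite{LSZ} combine a linear program with
partial coloring for the perceptron, and \cite{MRSS} passes from a small
squared loss to a margin for continuous weights. Inequality \eqref{eq:kashin}
below is of Kashin type; compare \cite{LPRTV}. The lemma is uniform in $u$, so
the reserved columns need not be independent of the others.

\begin{lemma}[Repair with reserved columns]\label{lem:reserve}
There is a universal $C_1$, and for each $\rho\in(0,1/4)$ there is $\gamma>0$,
such that the following holds. Let $M\le N$ and $r=\lceil\rho N\rceil$. Let
$G$ be an $M\times r$ matrix with i.i.d.\ isotropic log-concave rows, and let
$A=G/\sqrt{N-r}$. With high probability, for every $\kappa\in(0,1)$ and every
$u\in\R^M$ with
\[
 \sum_{a\le M}(\kappa-u_a)_+^2\le\kappa^2\gamma^2N/4,
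\]
there is $z\in\{\pm1\}^r$ such that $u_a+(Az)_a\ge\kappa/2-C_1\rho^{1/4}$ for
all $a\le M$.
\end{lemma}
\begin{proof}
We first find $\gamma$ such that, with high probability,
\begin{equation}\label{eq:kashin}
 \|\lambda\|_1+\|A^\top\lambda\|_1\ge\gamma\sqrt N\,\|\lambda\|_2
 \qquad\text{for all }\lambda\in\R^M .
\end{equation}
It suffices to consider the set $\mathcal C$ of unit vectors with
$\|\lambda\|_1\le\gamma\sqrt N$. For a fixed unit $\lambda$, the vector
$G^\top\lambda$ is isotropic and log-concave. By (L3), for a small universal
$c>0$,
\[
 \PP(\|G^\top\lambda\|_1\le cr)\le C^r(2cr)^r/r!\le e^{-r}.
\]
Keeping only the $k=\lceil\gamma N\rceil$ largest coordinates moves a point of
$\mathcal C$ by at most $\sqrt\gamma$ in Euclidean norm. So $\mathcal C$
contains a $4\sqrt\gamma$-net of size at most $\binom Nk(3/\sqrt\gamma)^k$.
This is at most $e^{r/2}$ for large $N$ if $\gamma$ is small in terms of
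$\rho$. With high probability, $\|G^\top\lambda\|_1>cr$ on the net, and by
(L4) the map $\lambda\mapsto\|G^\top\lambda\|_1$ is $CN$-Lipschitz. After
decreasing $\gamma$, we get
$\|A^\top\lambda\|_1\ge c\rho\sqrt N/2\ge\gamma\sqrt N$ on $\mathcal C$. This
proves \eqref{eq:kashin}.

For $u$ as in the statement and $\lambda\in[0,\infty)^M$, Cauchy--Schwarz and
\eqref{eq:kashin} give
\[
 \max_{z\in[-1,1]^r}\sum_a\lambda_a\Bigl(u_a+(Az)_a-\frac\kappa2\Bigr)
 \ge\|A^\top\lambda\|_1+\frac\kappa2\|\lambda\|_1
 -\frac{\kappa\gamma}2\sqrt N\,\|\lambda\|_2\ge0 .
\]
By the minimax theorem, some $z\in[-1,1]^r$ has $u_a+(Az)_a\ge\kappa/2$ for
all $a$.

It remains to round $z$. By (L1) and the fourth-moment bound for independent
sums, each column has $\sum_aG_{ai}^4\le CN$ except with probability
$O(N^{-2})$. So with high probability all columns do. If $I$ is a set of $k$
columns and $v_a$ is row $a$ of $A$ restricted to $I$, then
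\[
 \sum_a\|v_a\|_2^4\le k\sum_{i\in I}\sum_aA_{ai}^4\le C'k^2/N .
\]
Since $e^{-s}\le s^{-2}$, the nonzero $v_a$ satisfy the hypothesis of (LM)
with $\Delta=C''(k/N)^{1/4}$. Apply (LM) repeatedly to the coordinates of $z$
that are not yet $\pm1$. Their number is at least halved each time, so each
$(Az)_a$ changes in total by at most
$C''\sum_{j\ge0}(2^{-j}r/N)^{1/4}\le C_1\rho^{1/4}$.
\end{proof}

\section{Assembly}\label{sec:assembly}

We now prove Theorems~\ref{thm:main} and~\ref{thm:sharp}. To check
\eqref{eq:ui} we use the inequality $U\ge\one_{[0,\infty)}$ and the identity
$\E(\zeta-K)_+=\int_K^\infty\PP(\zeta>w)\dd w$.

\medskip
\emph{Upper bound.} Suppose a positive multiple $\tilde h$ of
$\langle g,\cdot\rangle$ is normal on $\Sigma_N$. By \S\ref{sec:statements}
and Lemma~\ref{lem:normal}, this holds in cases (a) and (c) of
Theorem~\ref{thm:main}, and for $d$-sparse patterns with $d\to\infty$. Assume
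that $\PP(M_N\ge\alpha'N)$ is bounded away from zero along a subsequence, for
some $\alpha'\in(\alpha_\star,1)$. Choose $\alpha\in(\alpha_\star,\alpha')$
and $M=\lfloor\alpha N\rfloor$. Lemma~\ref{lem:entropy} gives
\eqref{eq:entropy} along the subsequence.

Apply Lemma~\ref{lem:transfer} with $h=h^\circ$, $U=\one_{[0,\infty)}$ and
$y=0$. Condition \eqref{eq:ui} follows from \eqref{eq:sparse-tail} with $d=N$.
So along the subsequence the $\pm1$ perceptron stores $M$ patterns with high
probability, contradicting (KM). Hence $\PP(M_N\ge\alpha'N)\to0$ for every
$\alpha'>\alpha_\star$.

\medskip
For the lower bounds, fix $0<\alpha<\alpha_1<\alpha'<\alpha_\star$, and put
$M=\lfloor\alpha N\rfloor$ and $\delta=(\alpha'-\alpha_1)/10$. By (KM) and
Lemma~\ref{lem:entropy}, the field $\tilde h=h^\circ$ satisfies
\eqref{eq:entropy} on all thick sets, at every constraint density up to
$\alpha_1$. We use this $\tilde h$ in each case.

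\medskip
\emph{Lower bound: heavy tails.} By Lemma~\ref{lem:align} and Markov's
inequality, there are $\eta_N\to0$ such that, with high probability,
\[
 \log(2^N/|\Omega|)+\sum_ay_a^3\le\eta_NN .
\]
Fix any deterministic sequence of values of $(\Omega,y)$ obeying this bound.
The sets are thick, and all but $o(N)$ of the $y_a$ vanish. Take $h=h'$ and
$U=\one_{[0,\infty)}$. With $w_a=((1+y_a)/c)^{5/2}$,
Lemma~\ref{lem:truncated} gives, for $K\ge\max\{1,c^{-5/2}\}$,
\[
 \omega_a(K)\le(w_a-K)_++C\int_K^\infty e^{-cw^{2/5}}\dd w,
 \qquad (w_a-K)_+\le C'y_a^3 .
\]
So \eqref{eq:ui} holds. By Lemma~\ref{lem:transfer}, with high probability
some $x\in\Omega$ has $h'_a(x)\ge y_a$ for all $a\le M$. The deterministic
sequence was arbitrary, so this convergence is uniform over the pairs obeying
the bound. Since $(\Omega,y)$ is independent of the $h'_a$,
Lemma~\ref{lem:align} gives $\PP(M_N\ge M)\to1$. This proves
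Theorem~\ref{thm:main}(a).

\medskip
\emph{Lower bound: sparse patterns.} Let $\theta_N\to\theta$. If
$\theta=-\infty$, Lemma~\ref{lem:tau} gives $M_N/N\to0$ in probability.
Otherwise $d\ge\frac25\log N$ for large $N$. Take
$h=\langle g,\cdot\rangle/\sqrt d$, $\Omega_N=\Sigma_N$, $y=0$ and
$U(t)=\exp(-d^{30}\one\{t<0\})$. Since $-\log\mu(U(h-1))\le d^{30}$,
\eqref{eq:sparse-tail} gives
\[
 \omega_a(K)\le(C/c)e^{-cK}+Cd^{30}e^{-cd},
\]
and \eqref{eq:ui} holds. By \eqref{eq:conclusion}, with high probability some
$x$ has $\prod_aU(h_a(x)-\kappa)>2^{-N}$. This $x$ satisfies
$\langle g^a,x\rangle\ge\kappa\sqrt d\ge4$ with fewer than $N/d^{30}$
exceptions. Lemmas~\ref{lem:local} and~\ref{lem:tau} give
\[
 \PP(M_N\ge M)=\PP(\tau_N>M)+o(1)\to e^{-\alpha^2e^{-2\theta}/16}
 =\PP\bigl(4e^\theta\sqrt{\mathcal E}>\alpha\bigr).
\]
Together with the upper bound, this proves Theorem~\ref{thm:main}(b) and the
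limit in Theorem~\ref{thm:sharp}(b). If $\theta_N$ does not tend to $+\infty$,
the same argument applies along a subsequence on which
$\theta_N\to\theta<+\infty$, and there the limit is not the constant
$\alpha_\star$.

\medskip
\emph{Lower bound: log-concave patterns.} First consider any isotropic
log-concave vector in dimension $n\to\infty$, with its field $h$ and the sets
$\Omega_n$ of Lemma~\ref{lem:normal}. Fix $J>0$, and take $y=0$ and
$U(t)=\exp(-J(-t)_+^2)$. For $\mu\in\cP_\delta(\Omega_n)$ put
$\zeta_\mu=-\log\mu(U(h-1))$. By Jensen's inequality,
$\zeta_\mu\le J\mu((1-h)^2)$. So (L1) gives
\begin{equation}\label{eq:dominate}
 \sup_\mu\PP(\zeta_\mu>w)\le CJ^2/w^2 .
\end{equation}
For fixed $w\ge1$, apply Lemma~\ref{lem:one} to $h$ and $h^\circ$. Let $\chi$
rise from $0$ to $1$ on $[1,2]$, and let $f$ fall linearly from $1$ to $0$ on
$[e^{-w},2e^{-w}]$. Together with \eqref{eq:sparse-tail} this gives, uniformly
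in $\mu$,
\begin{align*}
 \PP(\zeta_\mu>w)\le\PP\bigl(\mu\{h\ge1\}<e^{-w}\bigr)
 &\le\PP\bigl(\mu\{h^\circ\ge2\}<2e^{-w}\bigr)+o(1)\\
 &\le C'e^{-cw}+o(1),
\end{align*}
where $c,C'$ depend only on $\delta$. By \eqref{eq:dominate} and the reverse
Fatou lemma, \eqref{eq:ui} holds with $\omega(K)=(C'/c)e^{-cK}$ for $K\ge1$.
The margin $\kappa$ of Lemma~\ref{lem:transfer} therefore depends only on
$\delta$, and not on $J$ or on the law of the vector.

With this $\kappa$, choose $\rho\in(0,1/4)$ so that
$C_1\rho^{1/4}\le\kappa/2$ and $\alpha<(1-\rho)\alpha_1$. Take $\gamma$ from
Lemma~\ref{lem:reserve}, and then set $J=4/(\kappa\gamma)^2$. Apply the
preceding paragraph to the first $n=N-\lceil\rho N\rceil$ coordinates of $g$;
note that $M\le\alpha_1n$ for large $N$. By \eqref{eq:conclusion}, with high
probability some $x\in\Sigma_n$ has $\prod_aU(h_a(x)-\kappa)>2^{-n}$, and so
\[
 \sum_{a\le M}(\kappa-h_a(x))_+^2\le N/J=\kappa^2\gamma^2N/4 .
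\]
Apply Lemma~\ref{lem:reserve} to the remaining columns, with $u_a=h_a(x)$. It
extends $x$ to a point $(x,z)\in\Sigma_N$ with
$\langle g^a,(x,z)\rangle=\sqrt n\,(u_a+(Az)_a)\ge0$ for all $a\le M$. This
proves the last assertion of Theorem~\ref{thm:main}, and with the upper bound
it proves case~(c).

\medskip
\emph{Optimality of the second moment.} Let $\phi(t)=o(t^2)$, and put
$s_0=N_0=1$. Choose $s_k>s_{k-1}$ successively, so large that
\[
 N_k:=\lfloor s_k^2/(ks_{k-1}^2)\rfloor\ge2^k\max\{N_{k-1}^2,\phi(s_k)\}.
\]
For $k\ge1$ let $\xi$ take each of the values $\pm s_k$ with probability
$1/(2N_k)$, and put the remaining mass at zero. Then
$\E\phi(|\xi|)\le\phi(0)+1$.

Fix any $\alpha\in(0,1)$, and take $N=N_k$ and $M=\lfloor\alpha N\rfloor$.
With probability at least $1-2^{-k}$, no entry of the pattern matrix exceeds
$s_k$ in modulus. The matrix then equals $s_kA+B$, where $s_kA$ collects the
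entries of modulus $s_k$ and $B$ those of modulus at most $s_{k-1}$. The
entries of $B$ are i.i.d., symmetric and bounded by $s_{k-1}$. So with high
probability $\|B\|_{\rm op}\le Cs_{k-1}\sqrt N$, and then
\begin{equation}\label{eq:background}
 \|Bx\|_2^2\le C^2s_{k-1}^2N^2\le C^2Ns_k^2/k\qquad(x\in\Sigma_N).
\end{equation}
The rows of $A$ are $1$-sparse. Use the Poisson description behind
\eqref{eq:poisson}, with mean $\alpha N/2$ and $Nq\to1/(2e)$. It shows that,
with high probability, both $e_i$ and $-e_i$ are rows of $A$ for at least $cN$
indices $i$, where $c=c(\alpha)>0$. Every $x$ then has $(Ax)_a=-1$ in at least
$cN$ rows, and a solution would need $(Bx)_a\ge s_k$ in all of them. This
contradicts \eqref{eq:background} for large $k$. Hence
$\PP(M_{N_k}\ge\alpha N_k)\to0$, which proves
Theorem~\ref{thm:sharp}(a).\qed

\begin{thebibliography}{99}
\small

\bibitem{ALPT} R.~Adamczak, A.~Litvak, A.~Pajor and N.~Tomczak-Jaegermann,
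Quantitative estimates of the convergence of the empirical covariance matrix
in log-concave ensembles, \emph{J. Amer. Math. Soc.} 23 (2010).

\bibitem{BK} K.~Balasubramanian and S.~Kasiviswanathan, A dimension-free bound
on the Poincar\'e constant of isotropic log-concave measures,
arXiv:2610.07728.

\bibitem{BGT} N.~Bingham, C.~Goldie and J.~Teugels, \emph{Regular Variation},
Cambridge University Press, 1987.

\bibitem{BKL} P.~Bizeul, B.~Klartag and J.~Lehec, Presenting a proof of the
Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.

\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas and B.-H.~Vritsiou,
\emph{Geometry of Isotropic Convex Bodies}, Amer. Math. Soc., 2014.

\bibitem{CS} V.~Chv\'atal and E.~Szemer\'edi, Many hard examples for
resolution, \emph{J. ACM} 35 (1988).

\bibitem{DS} J.~Ding and N.~Sun, Capacity lower bound for the Ising
perceptron, \emph{Proc. STOC} 2019.

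\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and
Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{GL} S.~Gong and S.~Li, Strong freezing in binary perceptron models,
arXiv:2610.06275.

\bibitem{Huang} B.~Huang, Capacity threshold for the Ising perceptron,
\emph{Proc. FOCS} 2024; arXiv:2404.18902.

\bibitem{JL} S.~Jo and T.~Lee, Exact universality of online discrepancy,
arXiv:2610.00103.

\bibitem{KR} J.~H.~Kim and J.~Roche, Covering cubes by random half cubes, with
applications to binary neural networks, \emph{J. Comput. System Sci.} 56
(1998).

\bibitem{Kl07} B.~Klartag, A central limit theorem for convex sets,
\emph{Invent. Math.} 168 (2007).

\bibitem{Kl23} B.~Klartag, Logarithmic bounds for isoperimetry and slices of
convex sets, \emph{Ars Inven. Anal.} (2023).

\bibitem{KL} B.~Klartag and J.~Lehec, Affirmative resolution of Bourgain's
slicing problem using Guan's bound, \emph{Geom. Funct. Anal.} 35 (2025).

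\bibitem{KM} W.~Krauth and M.~M\'ezard, Storage capacity of memory networks
with binary couplings, \emph{J. Physique} 50 (1989).

\bibitem{LSZ} S.~Li, T.~Schramm and K.~Zhou, Discrepancy algorithms for the
binary perceptron, arXiv:2408.00796.

\bibitem{LPRTV} A.~Litvak, A.~Pajor, M.~Rudelson, N.~Tomczak-Jaegermann and
R.~Vershynin, Euclidean embeddings in spaces of finite volume ratio via random
matrices, \emph{J. Reine Angew. Math.} 589 (2005).

\bibitem{LM} S.~Lovett and R.~Meka, Constructive discrepancy minimization by
walking on the edges, \emph{SIAM J. Comput.} 44 (2015).

\bibitem{MRT} D.~M\'arquez-Carreras, C.~Rovira and S.~Tindel, A diluted
version of the perceptron model, arXiv:math/0603162.

\bibitem{MRSS} A.~Montanari, F.~Ruan, B.~Saeed and Y.~Sohn, Universality of
max-margin classifiers, arXiv:2310.00176.

\bibitem{MS} A.~Montanari and B.~Saeed, Universality of empirical risk
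minimization, arXiv:2202.08832.

\bibitem{NS} S.~Nakajima and N.~Sun, Sharp threshold sequence and universality
for Ising perceptron models, \emph{Proc. SODA} 2023.

\bibitem{OAI} OpenAI, The free energy of the Ising random perceptron,
preprint, 2026, \texttt{github.com/openai/math}.

\bibitem{Shmalo} Y.~Shmalo, The storage capacity of the Ising perceptron:
verification of the outstanding numerical conditions, arXiv:2607.11010.

\bibitem{Tal99} M.~Talagrand, Intersecting random half cubes, \emph{Random
Structures Algorithms} 15 (1999).

\bibitem{Tal11} M.~Talagrand, \emph{Mean Field Models for Spin Glasses},
Vol.~II, Springer, 2011.

\bibitem{Xu} C.~Xu, Sharp threshold for the Ising perceptron model,
\emph{Ann. Probab.} 49 (2021).

\end{thebibliography}

\end{document}
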